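\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{A short proof of the Separation Theorem of Chebyshev-Markov-Stieltjes
for rational Gaussian quadrature with a single real pole}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Consider a positive measure on finitely many real points, and a quadrature formula
with $m$ real nodes which is exact for all functions $p(\lambda)/(\lambda-s)^{2m-2}$
with $\deg p\le 2m-2$. The real pole $s$ may lie anywhere except at these points and nodes.
A separation theorem of Jawecki states that the quadrature weights, summed cyclically
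from $s$, are enclosed by the measures of two consecutive arcs which start at $s$.
The bounds are strict unless the measure is concentrated on the nodes.
We give a self-contained proof of this theorem by one induction, whose step is the
identity $(x-y)+(z-x)=z-y$. The proof needs no Hermite interpolation, no differentiation,
no integration by parts, and no count of zeros or sign changes.
It includes a proof of the classical inequalities for finitely supported measures.

\medskip\noindent
\textit{Keywords: Chebyshev-Markov-Stieltjes inequalities, rational Gaussian quadrature,
Shift-and-Invert Krylov subspace, Chaundy-Bullard identity}\\
\textit{2020 MSC: 26A42 42C05 65D32}

\section{Introduction and historical context}

An Hermitian matrix and a vector define a measure $\mu_n$ on the real line, which places
the squared moduli of the spectral coefficients of the vector at the eigenvalues.
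A Krylov subspace of dimension $m$ provides a quadrature formula for $\mu_n$ with $m$ nodes.
Separation theorems compare partial sums of the quadrature weights with $\mu_n$.
The present work concerns the proof of such a theorem for Shift-and-Invert (SaI)
Krylov subspaces with a real shift.

\subsection{Historical context and previous works}\label{sec:history}

For polynomial Gaussian quadrature, the Separation Theorem of Chebyshev-Markov-Stieltjes
(CMS Theorem) was conjectured by Chebyshev and proved by Markov~\cite{Ma84} and
Stieltjes~\cite{St84}; see~\cite{vA93} for its history. Two arguments are standard.

The first one integrates a polynomial majorant of a step function.
The majorant is defined by Hermite interpolation. To see that it is a majorant, one locates
all zeros of its derivative by Rolle's Theorem and a degree count, and then follows the sign
of the derivative along the real axis. A concise version is given in~\cite[Section~7]{Si08}.

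The second one works with the difference of the two distribution functions.
Integration by parts shows that this difference is orthogonal to all polynomials of low degree.
Testing against a polynomial with prescribed sign changes bounds its number of sign changes
from below, and monotonicity between the nodes then determines where they occur.
See~\cite[Section~3.41]{Sz75} and~\cite[Theorem~22.2]{KS53}.

In the rational case, Zemaityte, Tisseur and Kannan~\cite{ZTK19} carried the polynomial
result over to the SaI Lanczos method for a positive spectrum and shift zero.
Jawecki~\cite[Theorem~4.11]{Ja22} proved the theorem for a general real pole, which may lie
between the nodes. His proof transports the Hermite majorants and minorants by the map
$\lambda\mapsto(\lambda-s)^{-1}$, and obtains strict inequalities from the interlacing of
nodes and eigenvalues. The shortest proofs that we can assemble from earlier work apply this
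map to the measure instead, and then run one of the two arguments above.

We use the same change of variable, up to sign, and claim no credit for it.
What we replace is the classical argument, which carries the difficulty of the theorem.
The device we use is known in other contexts. Repeated multiplication by $1=x+(1-x)$
underlies the inductive and lattice path proofs of the Chaundy-Bullard identity,
see~\cite[Sections~3 and~6]{KoSc08}. A recursion which takes one knot from each side of a
given point is also used by de Boor~\cite{dB72} and Varsi for divided differences of
truncated powers, see~\cite[Section~4.3]{KM08}.
We are not aware of an earlier proof of the CMS Theorem along these lines.

\subsection{Main contributions and overview of present work}

Throughout, the measure is positive, finitely supported, and not concentrated on the nodes.
The last condition holds whenever there are fewer nodes than eigenvalues.

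\begin{itemize}
\item We prove the strict CMS inequalities for formulae with $m$ nodes which are exact up to
degree $2m-2$, by a single induction (Theorem~\ref{thm:pol}).
\item We obtain Jawecki's theorem, with both bounds strict, for every real pole which is
neither an eigenvalue nor a node (Theorem~\ref{thm:main}). No result from the literature is used.
\item The same induction covers several real poles, provided that they lie outside the
convex hull of eigenvalues and nodes (Proposition~\ref{prop:ext}).
\end{itemize}
The separate estimate for non-real poles in~\cite[Subsection~4.4]{Ja22} is not treated here.

\paragraph{Overview of present work.}
Section~\ref{sec:setting} fixes the notation. The proof of the main theorem consists of the
proofs of Theorems~\ref{thm:pol} and~\ref{thm:main} in Section~\ref{sec:cms};
the remaining statements of that section are complements.
Section~\ref{sec:example} runs the induction on a small example.

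\section{Rational Gaussian quadrature formulae and Krylov subspaces}\label{sec:setting}

We keep the notation of~\cite{Ja22}. Let $\lambda_1<\ldots<\lambda_n$ be points of an interval
$(a,b)$, let $w_1,\ldots,w_n\in\C\setminus\{0\}$, and put
\[
\mu_n(R)=\sum_{\lambda_i\in R}|w_i|^2\quad\text{for } R\subset\R,
\qquad \alpha_n(\lambda)=\mu_n((-\infty,\lambda]).
\]
Let $\theta_1<\ldots<\theta_m$ be nodes in $(a,b)$ and let $c_1,\ldots,c_m\in\C$.
They define $\mu_m$ and $\alpha_m$ in the same way.
We write $\Pi_d$ for the polynomials of degree at most $d$, and $R^{\mathrm o}$ for the
interior of $R$.

For a polynomial $Q$ which vanishes at none of the $\lambda_i$ and $\theta_j$,
we consider the quadrature property
\begin{equation}\label{eq:quad}
\sum_{i=1}^n |w_i|^2\,r(\lambda_i)=\sum_{j=1}^m |c_j|^2\,r(\theta_j),
\qquad r\in\Pi_{2m-2}/Q.
\end{equation}
The SaI Krylov subspace with real shift $s$ leads to~\eqref{eq:quad} with
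$Q(\lambda)=(\lambda-s)^{2m-2}$, both for the Gaussian formula and for the formula with one
preassigned node~\cite[Corollary~4.4]{Ja22}. This only serves as motivation:
here, as in Jawecki's theorem, \eqref{eq:quad} is the hypothesis.

Finally, we assume that
\begin{equation}\label{eq:nondeg}
\text{at least one $\lambda_i$ is not a node.}
\end{equation}
This is automatic for $m<n$. It is implicit in~\cite{Ja22}, and the strict inequalities
are false without it, see Remark~\ref{rem:nondeg}.

\section{The Separation Theorem of Chebyshev-Markov-Stieltjes}\label{sec:cms}

\subsection{The CMS Theorem for the polynomial case}

We use neutral letters in this subsection, since the result will be applied after a change
of variable.

\begin{theorem}[Chebyshev, Markov, Stieltjes]\label{thm:pol}
Let $x_1,\ldots,x_n\in\R$ carry weights $\omega_i>0$, and let $y_1<\ldots<y_m$ carry
weights $\gamma_j\in\R$. Assume that
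\begin{equation}\label{eq:polquad}
\sum_{i=1}^n\omega_i\,p(x_i)=\sum_{j=1}^m\gamma_j\,p(y_j),\qquad p\in\Pi_{2m-2},
\end{equation}
and that some $x_i$ is not among the $y_j$. Then
\begin{equation}\label{eq:cms}
\sum_{x_i\le y_k}\omega_i\;<\;\gamma_1+\ldots+\gamma_k\;<\;\sum_{x_i<y_{k+1}}\omega_i,
\qquad k=1,\ldots,m-1.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k$. Splitting both sums in~\eqref{eq:polquad} at $y_k$ gives two expressions for one
linear functional on $\Pi_{2m-2}$,
\begin{equation}\label{eq:L}
L(p):=\sum_{j\le k}\gamma_j\,p(y_j)-\sum_{x_i\le y_k}\omega_i\,p(x_i)
=\sum_{x_i>y_k}\omega_i\,p(x_i)-\sum_{j>k}\gamma_j\,p(y_j).
\end{equation}
The lower bound in~\eqref{eq:cms} reads $L(1)>0$. The polynomials
\[
f(x)=(x-y_k)\prod_{j<k}(x-y_j)^2,\qquad g(x)=\prod_{j>k}(y_j-x)^2
\]
together have $2m-1$ linear factors, counted with multiplicity.
Let $p\in\Pi_{2m-2}$ be a product of some, but not all, of these factors; $p=1$ is allowed.
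We show $L(p)\ge0$ by downward induction on the degree of $p$.

\begin{itemize}
\item[(i)] If $p$ contains all factors of $f$, then $p$ vanishes at $y_1,\ldots,y_k$,
and $p(x)\le0$ for $x\le y_k$, because the factors of $g$ are positive there.
The first expression in~\eqref{eq:L} gives $L(p)\ge0$.

\item[(ii)] If $p$ contains all factors of $g$, then $p$ vanishes at $y_{k+1},\ldots,y_m$,
and $p(x)\ge0$ for $x>y_k$, because the factors of $f$ are positive there.
The second expression in~\eqref{eq:L} gives $L(p)\ge0$.

\item[(iii)] Otherwise $p$ lacks a factor $x-y_j$ of $f$ and a factor $y_l-x$ of $g$.
The sum of these two factors is the positive constant $y_l-y_j$, and
\begin{equation}\label{eq:rec}
(y_l-y_j)\,L(p)=L\big((x-y_j)\,p\big)+L\big((y_l-x)\,p\big).
\end{equation}
Both terms on the right are nonnegative by the induction hypothesis.
\end{itemize}
Products of the top degree $2m-2$ fall under (i) or (ii), so the induction is complete
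and $L(1)\ge0$.

If $L(p)=0$ in~\eqref{eq:rec}, then both terms on the right vanish.
Thus $L(1)=0$ would imply $L(f)=0$, by adjoining the factors of $f$ one at a time,
and likewise $L(g)=0$. But
\[
L(f)+L(g)=\sum_{x_i\le y_k}\omega_i\,|f(x_i)|+\sum_{x_i>y_k}\omega_i\,g(x_i)>0,
\]
since some $x_i$ is not among the $y_j$. Hence $L(1)>0$.

After the reflection $x\mapsto-x$, the lower bound for the index $m-k$ reads
$\sum_{x_i\ge y_{k+1}}\omega_i<\gamma_{k+1}+\ldots+\gamma_m$.
Subtracting it from $\sum_i\omega_i=\sum_j\gamma_j$ gives the upper bound.
\end{proof}

\begin{remark}[Relation to the classical proofs]
The splitting at $y_k$ and the final reflection are standard, cf.~\cite[Theorem~7.2]{Si08}.
The induction takes the place of everything else in the two arguments of
Subsection~\ref{sec:history}: the Hermite interpolant with the analysis of its derivative
in the first, and the integration by parts with the count of sign changes in the second.
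Every polynomial that occurs is an explicit product of linear factors, so its sign can be
read off. Only arithmetic and order are used, and the proof is valid in any ordered field.

Markov's majorant is not needed, but it can be recovered.
Applied to the polynomials themselves, step (iii) writes $1$ as a positive combination of
products of types (i) and (ii). Let $P\in\Pi_{2m-2}$ collect the terms of type (ii).
Then $g$ divides $P$ and $f$ divides $1-P$, which are the usual Hermite conditions.
Moreover, $P\ge0$ for $x>y_k$ and $1-P\le0$ for $x\le y_k$ hold term by term.
\end{remark}

\subsection{The rational case with a single pole $s\in\R$ of higher multiplicity}

Let $s\in\R$ differ from all $\lambda_i$ and $\theta_j$.
If $\theta_1<s<\theta_m$, define $k_m$ and $k_1=k_m+1$ by $\theta_{k_m}<s<\theta_{k_1}$.
Otherwise put $k_1=1$ and $k_m=m$. For $k=1,\ldots,m$ let
\[
I_k=\begin{cases}\{k_1,\ldots,k\},& k\ge k_1,\\
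\{k_1,\ldots,m\}\cup\{1,\ldots,k\},& k<k_1,\end{cases}
\qquad
R_k=\begin{cases}(s,\theta_k],&\theta_k>s,\\
(s,b)\cup(a,\theta_k],&\theta_k<s.\end{cases}
\]
We also set $R_{m+1}=R_1$ and $\theta_{m+1}=\theta_1$.

\begin{theorem}[{Jawecki~\cite[Theorem~4.11]{Ja22}}]\label{thm:main}
Assume~\eqref{eq:quad} with $Q(\lambda)=(\lambda-s)^{2m-2}$, and assume~\eqref{eq:nondeg}. Then
\begin{equation}\label{eq:main}
\mu_n(R_k)\;<\;\sum_{j\in I_k}|c_j|^2\;<\;\mu_n(R_{k+1}^{\mathrm o}),
\qquad k\in\{1,\ldots,m\}\setminus\{k_m\}.
\end{equation}
\end{theorem}

For the excluded index $k=k_m$ the sum contains all weights, and it equals $\mu_n(\R)$
by~\eqref{eq:quad} with $r=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x(\lambda)=1/(s-\lambda)$. This map is injective, and $p\circ x\in\Pi_{2m-2}/Q$ for
$p\in\Pi_{2m-2}$. Hence Theorem~\ref{thm:pol} applies to the points $x(\lambda_i)$ with
weights $|w_i|^2$ and the nodes $x(\theta_j)$, taken in increasing order, with weights $|c_j|^2$.

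The map $x$ is increasing and negative on $(s,\infty)$, and increasing and positive on
$(-\infty,s)$. Therefore
\[
\lambda_i\in R_k\iff x(\lambda_i)\le x(\theta_k),\qquad
\lambda_i\in R_k^{\mathrm o}\iff x(\lambda_i)<x(\theta_k),
\]
and $x(\theta_j)$ increases as $j$ runs cyclically from $k_1$ to $k_m$.
In this order, $I_k$ consists of the indices up to and including $k$,
and for $k\ne k_m$ the node following $\theta_k$ is $\theta_{k+1}$.
So~\eqref{eq:cms} is~\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:nondeg}
Suppose that~\eqref{eq:nondeg} fails. Inserting the Lagrange polynomials of the nodes
$x(\theta_j)$ into~\eqref{eq:polquad} gives $|c_j|^2=\mu_n(\{\theta_j\})$ for every $j$.
Then $\mu_n=\mu_m$, and both inequalities in~\eqref{eq:main} become equalities.
\end{remark}

The theorem can be restated as an intertwining property of $\alpha_n$ and $\alpha_m$,
as in~\cite[Proposition~4.13]{Ja22}.

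\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the function $F=\alpha_n-\alpha_m$ satisfies
\[
F(\theta_k)<F(s)<F(\theta_{k+1}-),\qquad k\in\{1,\ldots,m\}\setminus\{k_m\}.
\]
\end{corollary}

\begin{proof}
The signed measure $\mu_n-\mu_m$ has total mass zero. It therefore assigns
$F(\theta_k)-F(s)$ to $R_k$ and $F(\theta_{k+1}-)-F(s)$ to $R_{k+1}^{\mathrm o}$.
Both sets contain exactly the nodes $\theta_j$ with $j\in I_k$,
so by~\eqref{eq:main} the first number is negative and the second is positive.
\end{proof}

\subsection{Several real poles and an extended Krylov subspace}

Let $K$ be the smallest interval containing all $\lambda_i$ and $\theta_j$.

\begin{proposition}\label{prop:ext}
Let $0\ne Q\in\Pi_{2m-2}$ have only real zeros, none of them in $K$.
Assume~\eqref{eq:quad} and~\eqref{eq:nondeg}. Then
\[
\alpha_n(\theta_k)<|c_1|^2+\ldots+|c_k|^2<\alpha_n(\theta_{k+1}-),\qquad k=1,\ldots,m-1.
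\]
\end{proposition}

\begin{proof}
Up to a constant factor, $Q=h_1\cdots h_{2m-2}$ with polynomials $h_d\in\Pi_1$ which are
positive on $K$; some of them may be constant. We repeat the proof of Theorem~\ref{thm:pol}
with $x_i=\lambda_i$, $\omega_i=|w_i|^2$, $y_j=\theta_j$ and $\gamma_j=|c_j|^2$.
Now~\eqref{eq:L} holds on $\Pi_{2m-2}/Q$, and we replace each product $p$ of degree $d$ by
$p/(h_1\cdots h_d)$, which lies in this space.
Zeros and signs on $K$ are unchanged, so (i) and (ii) remain valid.
In (iii) we have $d\le 2m-3$, and $h=h_{d+1}$ satisfies
\[
(y_l-y_j)\,h(x)=h(y_l)\,(x-y_j)+h(y_j)\,(y_l-x).
\]
Multiplying by $p/(h_1\cdots h_{d+1})$ yields~\eqref{eq:rec} with the positive coefficients
$h(y_l)$ and $h(y_j)$ on the right. The arguments for strictness and for the upper bound
are unchanged.
\end{proof}

The choice $Q(\lambda)=(\lambda-s)^{m-1}$ with $s<\min\{\lambda_1,\theta_1\}$ gives
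Li's separation theorem for Laurent polynomials~\cite{Li98}, in the form stated for
extended Krylov subspaces in~\cite[Proposition~4.22]{Ja22}.

\section{A numerical illustration}\label{sec:example}

Let $s=0$. Take the eigenvalues $-2,-\frac12,\frac12,2$ with weights $4,1,1,4$,
and the nodes $\theta_1=-1$, $\theta_2=1$ with weights $5,5$.
For $r=1,\lambda^{-1},\lambda^{-2}$ both sides of~\eqref{eq:quad} equal $10,0,10$.
Here $k_m=1$, and~\eqref{eq:main} for $k=2$ reads $1<5<9$.

In the variable $x=-1/\lambda$ the points are $-2,-\frac12,\frac12,2$ with weights $1,4,4,1$,
and we have $f=x+1$ and $g=(1-x)^2$. Cases (i) and (ii) give
\[
L(x+1)=1,\qquad L\big((x+1)(1-x)\big)=3,\qquad L\big((1-x)^2\big)=11.
\]
Two applications of~\eqref{eq:rec} yield $L(1-x)=(3+11)/2=7$ and $L(1)=(1+7)/2=4$,
which is the gap $5-1$ in the lower bound.

\begin{thebibliography}{ZTK19}

\bibitem[dB72]{dB72} C.~de Boor, On calculating with B-splines,
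\emph{J. Approx. Theory} 6 (1972), 50--62.

\bibitem[Ja22]{Ja22} T.~Jawecki, A review of the Separation Theorem of
Chebyshev-Markov-Stieltjes for polynomial and some rational Krylov subspaces,
arXiv:2205.01535 (2022).

\bibitem[KS53]{KS53} S.~Karlin and L.~S.~Shapley, \emph{Geometry of Moment Spaces},
Mem. Amer. Math. Soc. 12 (1953).

\bibitem[KM08]{KM08} I.~Kojadinovic and J.-L.~Marichal, On the moments and distribution of
discrete Choquet integrals from continuous distributions, arXiv:0811.0468 (2008).

\bibitem[KoS08]{KoSc08} T.~H.~Koornwinder and M.~J.~Schlosser, On an identity by Chaundy
and Bullard.~I, \emph{Indag. Math.} 19 (2008), 239--261; arXiv:0712.2125.

\bibitem[Li98]{Li98} X.~Li, Separation theorem of Chebyshev-Markov-Stieltjes type for
Laurent polynomials orthogonal on $(0,\infty)$, in \emph{Orthogonal Functions, Moment Theory,
and Continued Fractions}, Dekker, 1998. Quoted here from~\cite{Ja22}.

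\bibitem[Ma84]{Ma84} A.~Markoff, D\'emonstration de certaines in\'egalit\'es de
M.~Tch\'ebychef, \emph{Math. Ann.} 24 (1884), 172--180.

\bibitem[Si08]{Si08} B.~Simon, The Christoffel-Darboux kernel, arXiv:0806.1528 (2008).

\bibitem[St84]{St84} T.~J.~Stieltjes, Quelques recherches sur la th\'eorie des quadratures
dites m\'ecaniques, \emph{Ann. Sci. \'Ecole Norm. Sup.} (3) 1 (1884), 409--426.

\bibitem[Sz75]{Sz75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed.,
Amer. Math. Soc., Providence, 1975.

\bibitem[vA93]{vA93} W.~Van Assche, The impact of Stieltjes' work on continued fractions
and orthogonal polynomials, arXiv:math/9307220 (1993).

\bibitem[ZTK19]{ZTK19} M.~Zemaityte, F.~Tisseur and R.~Kannan, Filtering frequencies in a
shift-and-invert Lanczos algorithm for the dynamic analysis of structures,
\emph{SIAM J. Sci. Comput.} 41 (2019), B601--B624.

\end{thebibliography}

\end{document}
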